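# A Precise Analysis of PhaseMax over Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In phase retrieval, each linear measurement is known up to a sign or a unit complex number. In related problems it is known only up to a larger compact group, so that one observes sorted entries, a spectrum, or a Gram matrix. PhaseMax extends to these problems by relaxing each orbit to its convex hull. We determine its exact phase transition under Gaussian measurements, for every compact group without fixed vectors and every acute angle $\theta$ between the initial estimate and the signal. The known complex threshold $4/\cos^2\theta$ is a special case, and we identify its constant and its exponent as invariants of the group representation. For Gram matrices of large $p\times r$ measurements we find a second transition, at $\cos\theta=1-r/p$. Above it, a single Gram matrix suffices to recover on the order of $r^2$ unknowns. Below it, exponentially many are needed, even for two unknowns.

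## I. Introduction

Phase retrieval asks for a signal whose linear measurements have each been multiplied by an unknown phase. In many problems the unknown factor is a matrix. If it is a permutation, we observe the sorted entries of a vector. If it acts by conjugation, we observe a spectrum. If it is an orthogonal matrix acting from the left, we observe a Gram matrix, which is the information carried by the second moment in cryo-electron microscopy [1].

Convex methods based on lifting [2] square the number of unknowns. PhaseMax [3], [4] keeps the original variables and maximizes the correlation with an initial estimate, called the anchor. Its exact phase transition was found for real signals by Dhifallah, Thrampoulidis and Lu [5], and for complex signals by Salehi, Abbasi and Hassibi [6]. The latter authors rotate each measurement onto the positive real axis, obtain an equivalent real optimization (ERO), and derive the threshold $4/\cos^2\theta$. They also note that the constant $4$ agrees with the oversampling needed for injectivity.

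In this paper we ask which of these facts are special to the circle group, and what replaces them for other groups. To our knowledge, no sharp threshold was known for matrix-valued phases. Anchored regression [7] gives sufficient sample sizes for general convex equations, up to constants. Bendory, Dym, Edidin and Suresh [8] prove uniqueness for general compact groups, while the algorithms proposed in [1] for Gram matrices have no recovery guarantee. For spectra, the closest work is by Candogan, Soh and Chandrasekaran [9]. They use the same convex hull in a feasibility problem without an anchor, and the harmonic numbers in our table below already appear there.

Our analysis applies the kinematic formula of [10] to a section of the normal cone of an orbit. Section II defines the model, Section III states the results, and Section IV proves them.

## II. Problem Setup

### A. Notations

Matrices carry the Frobenius inner product and norm, and $H_+$ is the positive part of a symmetric matrix $H$. For a closed convex cone $C$, we write $\Pi_C$ for the projection onto $C$ and $C^\circ$ for its polar. Its statistical dimension is $\operatorname{sdim}C=\mathbb E\|\Pi_Cg\|^2$, where $g$ is standard Gaussian. Recall that
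$$\|\Pi_Cw\|=\operatorname{dist}(w,C^\circ)=\max\{\langle w,y\rangle:y\in C,\ \|y\|\le1\},$$
and that $\operatorname{sdim}C+\operatorname{sdim}C^\circ$ is the ambient dimension. The symbol $\asymp$ means equality up to positive constant factors, and "w.h.p." means with probability tending to one.

### B. Setup

Let $\mathcal G$ be a compact group of orthogonal maps of a Euclidean space $V\ne\{0\}$. We assume that $\mathcal G$ fixes no nonzero vector, since a fixed direction would be an ordinary linear measurement. Let $A_1,\dots,A_m:\mathbb R^n\to V$ be independent linear maps with i.i.d. standard normal entries, where $n\ge2$. We observe only the orbits $\mathcal Gz_i$ of the vectors $z_i=A_ix_0$.

The anchor $x_{\rm init}$ is independent of the $A_i$. We normalize $\|x_0\|=\|x_{\rm init}\|=1$ and write
$$\rho=\langle x_{\rm init},x_0\rangle=\cos\theta,\qquad t=\tan\theta,\qquad 0\le\theta<\pi/2.$$
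The smallest convex set containing an orbit is the orbitope $K(z)=\operatorname{conv}(\mathcal Gz)$ [11]. PhaseMax over $\mathcal G$ is the program
$$\max_{x\in\mathbb R^n}\ \langle x_{\rm init},x\rangle\quad\text{subject to}\quad A_ix\in K(z_i),\quad 1\le i\le m.\tag{1}$$
It *succeeds* if $x_0$ is its unique maximizer, and *fails* if $x_0$ is not a maximizer.

In the *Gram model*, $O(p)$ acts on $V=\mathbb R^{p\times r}$ from the left, and the data are the matrices $Z_i^TZ_i$. Here $K(Z)=\{X:X^TX\preceq Z^TZ\}$, so (1) is a semidefinite program in $n$ variables.

## III. Main Results

The normal cone of $K(z)$ at $z$ is
$$N(z)=\{y\in V:\langle y,Uz\rangle\le\langle y,z\rangle\ \text{ for all }U\in\mathcal G\}.$$
For independent standard Gaussian vectors $z,g\in V$, define
$$f(c)=\mathbb E\,\|\Pi_{N(z)}(g-cz)\|^2 .$$

**Theorem III.1.** *Fix $V$, $\mathcal G$ and $\theta$, and let $n\to\infty$ with $m/n\to\delta\in(0,\infty)$. Then (1) succeeds w.h.p. if $\delta>\delta_{\rm rec}(\theta)$, and fails w.h.p. if $\delta<\delta_{\rm rec}(\theta)$, where*
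$$\delta_{\rm rec}(\theta)=\sup_{0\le s<1}\frac{1-s^2}{f(s\tan\theta)}.\tag{2}$$

*Remark 1.* For $SO(2)$ acting on $\mathbb R^2$, the cone $N(z)$ is a ray and $f(c)=\frac12(\sqrt{1+c^2}-c)^2$. Substituting $c=st$ and $w=(\sqrt{1+c^2}+c)^2$ in (2) gives
$$\delta_{\rm rec}=2\max_w\Big[w-\tfrac14(w-1)^2\cot^2\theta\Big]=\frac2{\cos^2\theta}.$$
After phase alignment, the optimality condition of complex PhaseMax in $\mathbb C^n$ has the same law as that of this model with $2n-1$ unknowns. This gives the threshold $4/\cos^2\theta$ of [6]. The group $\{\pm1\}$ acting on $\mathbb R$ gives the threshold of [5].

We next describe the structure behind the ERO. Call the action *alignable* if there are a subspace $\Sigma\subseteq V$ and a finite reflection group $\mathcal W$ on $\Sigma$, with closed chamber $C$, such that

- **(A1)** every $\mathcal G$-orbit meets $C$;
- **(A2)** $\langle y,Ub\rangle\le\langle y,b\rangle$ for all $y,b\in C$ and $U\in\mathcal G$.

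These are the normal decomposition conditions of Lewis [12]. They hold for magnitudes with $C$ a ray. They hold for sorted entries, eigenvalues and singular values by the rearrangement, Fan and von Neumann inequalities. The *degrees* of $\mathcal W$ are the degrees of its basic invariant polynomials. In both parts of the next theorem, $q$ is the dimension of the orbit space $V/\mathcal G$.

**Theorem III.2.**

*(a) Suppose the action is alignable, with $q=\dim\Sigma$ and degrees $d_1,\dots,d_q$. Choose $U_i\in\mathcal G$ with $b_i:=U_iz_i\in C$, and put $\tilde A_i=\Pi_\Sigma U_iA_i$. Almost surely, $x_0$ maximizes (1) if and only if it maximizes the linear program*
$$\max_x\ \langle x_{\rm init},x\rangle\quad\text{subject to}\quad\tilde A_ix\in\operatorname{conv}(\mathcal Wb_i),\quad 1\le i\le m.\tag{3}$$
*Moreover,*
$$\delta_{\rm rec}(0)=\Big(\frac1{d_1}+\dots+\frac1{d_q}\Big)^{-1}\ge\frac2q,$$
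*with equality if and only if every degree is $2$.*

*(b) In the Gram model with $r\le p$ and $q=r(r+1)/2$, we have $\delta_{\rm rec}(0)\le2/q$, with equality if and only if $r=1$.*

*Remark 2.* For the circle group, (3) is the ERO of [6]. Generic measurements determine every signal up to sign once $m/n>2/q$ [8]. Theorem III.2 shows that the agreement between this bound and the PhaseMax threshold, noted in [6], breaks in opposite directions for alignable actions and for Gram matrices. Ordinary phase retrieval belongs to both families.

We now turn to weak anchors. By the double commutant theorem, there is an isometry $V\cong\bigoplus_j\mathbb F_j^{p_j\times r_j}$ under which the real linear span of $\mathcal G$ is $\bigoplus_j\mathbb F_j^{p_j\times p_j}$, acting from the left. Here $r_j$ is the multiplicity of the $j$-th irreducible component, and $\mathbb F_j\in\{\mathbb R,\mathbb C,\mathbb H\}$ has real dimension $\beta_j$.

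**Theorem III.3.** *Uniformly in $\theta\in[0,\pi/2)$, with constants depending only on $(V,\mathcal G)$,*
$$\delta_{\rm rec}(\theta)\asymp(\cos\theta)^{-\nu},\qquad \nu=\min_j\beta_j(p_j-r_j+1)_+ .$$
*In particular, $\nu=\dim V$ when $V$ is irreducible.*

The table lists the main examples, with $r\le p$.

| Observed quantity | $V$ | $1/\delta_{\rm rec}(0)$ | $\nu$ |
|---|---|---|---|
| Real magnitude | $\mathbb R$ | $1/2$ | $1$ |
| Complex magnitude | $\mathbb R^2$ | $1/2$ | $2$ |
| Sorted entries | sum-zero vectors in $\mathbb R^k$ | $\frac12+\frac13+\dots+\frac1k$ | $k-1$ |
| Eigenvalues | traceless symmetric $k\times k$ | $\frac12+\frac13+\dots+\frac1k$ | $\frac{k(k+1)}2-1$ |
| Singular values | $\mathbb R^{p\times r}$ | $\frac12+\frac14+\dots+\frac1{2r}$ | $pr$ |
| Gram matrix | $\mathbb R^{p\times r}$ | $\ge\frac{r(r+1)}4$ | $p-r+1$ |

The last row suggests that one large Gram matrix could be enough. Whether it is depends sharply on the anchor.

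**Theorem III.4.** *Consider the Gram model.*

*(a) For each $a\in(0,1)$ there are constants $0<c_a<C_a$ with the following property. Fix $m\ge1$ and $\rho>1-a$, and let $r\to\infty$ with $r/p\to a$. Then (1) succeeds w.h.p. if*
$$n\le c_a(\rho-1+a)^{5/2}mr^2,$$
*and fails w.h.p. if $n\ge C_a(\rho-1+a)^{5/2}mr^2$.*

*(b) For all $r\le p$, $m\ge1$ and $n\ge2$,*
$$\mathbb P\big(x_0\text{ maximizes (1)}\big)\le m\exp\Big(-\tfrac12\big(\sqrt{(1-\rho)(p-1)}-\sqrt r\big)_+^2\Big).$$

The critical correlation is therefore exactly
$$\rho_{\rm crit}=1-\frac rp$$
in the limit. Below it, $m$ must be exponential in $r$. Above it, part (a) determines the number of recoverable unknowns up to constants, which we do not optimize. If $r\ge p$, discarding columns shows that any fixed $\rho>0$ allows the recovery of on the order of $p^2$ unknowns.

The anchor can also be computed from the data.

**Corollary III.1.** *For each $a\in(0,1)$ there is $\eta>0$ such that the following holds. If $r/p\to a$ and $n\le\eta r^2$, then w.h.p. $\pm x_0$ is recovered exactly from a single Gram matrix, with no anchor supplied, by one eigenvector computation and one semidefinite program.*

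The order $r^2$ is optimal, since a Gram matrix has only $r(r+1)/2$ distinct entries.

*Remark 3.* If only the eigenvalues of the Gram matrices are observed, then $x_0$ maximizes (1) with probability at most $mr(1+t^2/r)^{-pr/2}$ (Section IV-D). For $r\asymp p$, every fixed $\theta>0$ then requires exponentially many measurements.

## IV. Proofs

By rotational invariance, take $x_0=e_1$ and $x_{\rm init}=\cos\theta\,e_1+\sin\theta\,e_2$. Stack the $A_i$ into
$$A=[\,z\ \ \gamma\ \ A_\perp]:\mathbb R^n\to V^m,\qquad M=m\dim V,$$
where $z=(z_1,\dots,z_m)$ and $\gamma$ are the first two columns. Put
$$K=\prod_iK(z_i),\qquad N=\prod_iN(z_i),\qquad\xi=\gamma-tz,\qquad D=N\cap\xi^\perp .$$
The cone $D$ is independent of $A_\perp$. We show that the transition occurs at $n\approx\operatorname{sdim}D$, and then evaluate this quantity.

### A. Optimality Conditions

**Lemma IV.1.** *We have $z\in N$ and $-z\in N^\circ$. The vector $x_0$ maximizes (1) if and only if $x_{\rm init}\in A^TN$. In that case $D\cap\ker A_\perp^T\ne\{0\}$.*

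*Proof.* Cauchy–Schwarz gives $z\in N$. The Haar average of $\mathcal G$ is the projection onto its fixed vectors, so it is zero. Thus $0$ is the barycenter of a measure with full support on each orbit, and it lies in the relative interior of $K$. In particular, $-z\in K-z\subseteq N^\circ$.

Since the range of $A$ meets the relative interior of $K$, the normal cone of $A^{-1}K$ at $x_0$ is $A^TN$ [13, Theorem 23.9]. Finally, $A^Ty=x_{\rm init}$ means that $\langle z,y\rangle=\cos\theta$, $\langle\gamma,y\rangle=\sin\theta$ and $A_\perp^Ty=0$. Such a $y$ is nonzero and orthogonal to $\xi$. ∎

### B. Gaussian Tools

Besides standard concentration inequalities, we use three published results.

**Lemma IV.2** ([10, Theorem I]). *Let $C\subseteq\mathbb R^M$ be a closed convex cone, and let $L$ be a uniformly random subspace of a given dimension. If $\operatorname{sdim}C+\dim L\le M-\lambda$ with $\lambda>0$, then $\mathbb P(C\cap L\ne\{0\})\le4e^{-\lambda^2/(8M)}$.*

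**Lemma IV.3** (Gordon [14]). *Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian processes, continuous on compact index sets. Suppose that $\mathbb E(X_{ij}-X_{i'j'})^2\le\mathbb E(Y_{ij}-Y_{i'j'})^2$ for all indices, with equality when $i=i'$. Then $\mathbb E\min_i\max_jX_{ij}\ge\mathbb E\min_i\max_jY_{ij}$.*

**Lemma IV.4** (Wachter [15]). *Let $P,Q$ be independent standard Gaussian $p\times r$ matrices, with $r/p\to a\in(0,1)$. The empirical eigenvalue distribution of $(P^TP+Q^TQ)^{-1}(Q^TQ-P^TP)$ converges weakly in probability to*
$$\mu_a(dx)=\frac{\sqrt{(s_a^2-x^2)_+}}{\pi a(1-x^2)}\,dx,\qquad s_a=\sqrt{1-(1-a)^2}.$$

### C. Computing the Phase Transition

We first work conditionally on $z$, which allows the group to grow with $M$. With $g$ standard Gaussian in $V^m$, let
$$F_z(c)=\mathbb E_g\|\Pi_N(g-cz)\|^2,\qquad\kappa_z=\inf_{0\le s<1}\frac{F_z(st)}{1-s^2}.$$
The function $\sqrt{F_z}$ is $\|z\|$-Lipschitz. It is nonincreasing on $\mathbb R$, because $-z\in N^\circ$. Also, $\kappa_z\le F_z(0)\le M$. A $1$-Lipschitz function of $g$ has variance at most one, which gives
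$$\mathbb E_g\Big(\|\Pi_N(g-cz)\|-\sqrt{F_z(c)}\Big)^2\le2.\tag{4}$$

**Lemma IV.5.** *Fix $t\ge0$ and $\varepsilon>0$. Condition on a value of $z$ with $0<\|z\|^2\le2M$ and $F_z(t)\ge\varepsilon M$. As $M\to\infty$, program (1) succeeds w.h.p. if $n\le\kappa_z-\varepsilon M$, and fails w.h.p. if $n\ge\kappa_z+\varepsilon M$. The convergence is uniform in $V$, $\mathcal G$ and $z$.*

*Proof.* We first compute $\operatorname{sdim}D$. For $|\varphi|\le\pi/2$, put
$$\Psi(\varphi)=\|\Pi_N(g\cos\varphi+\xi\sin\varphi)\|,$$
with $g$ independent of $\gamma$. The vector $g\cos\varphi+\gamma\sin\varphi$ is standard Gaussian. By (4), $\Psi(\varphi)-\sqrt{F_z(t\sin\varphi)}$ therefore has second moment at most $2$. This difference is w.h.p. $O(\sqrt M)$-Lipschitz in $\varphi$. Chebyshev's inequality on a finite grid shows that its supremum norm is $o(\sqrt M)$ in probability. Since $F_z(t\sin\varphi)\ge\varepsilon M$, we obtain
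$$\sup_\varphi\left|\frac{\Psi(\varphi)^2}{F_z(t\sin\varphi)}-1\right|\to0\quad\text{in probability}.\tag{5}$$
Taking $\varphi=\pm\pi/2$ shows that w.h.p. neither $\xi$ nor $-\xi$ lies in $N^\circ$.

The cone $D^\circ$ is the closure of $N^\circ+\mathbb R\xi$. Hence
$$\|\Pi_Dg\|^2=\inf_{\mu\in\mathbb R}\operatorname{dist}(g+\mu\xi,N^\circ)^2=\inf_{|\varphi|<\pi/2}\frac{\Psi(\varphi)^2}{\cos^2\varphi}.$$
By (5) and the monotonicity of $F_z$, this is $\kappa_z+o(M)$ in probability. The variables $\|\Pi_Dg\|^2/M\le\|g\|^2/M$ are uniformly integrable. Averaging over $g$ therefore gives $\operatorname{sdim}D=\kappa_z+o(M)$ in probability.

Suppose that $n\ge\kappa_z+\varepsilon M$. The kernel of $A_\perp^T$ is either trivial or a uniformly random subspace of dimension $M-n+2$. By Lemma IV.2, it meets $D$ trivially w.h.p. Lemma IV.1 then shows that (1) fails.

Suppose instead that $n\le\kappa_z-\varepsilon M$. Then $A_\perp$ is almost surely injective, and by Lemma IV.2 its range meets $D^\circ$ trivially w.h.p. Let $x_0+w$ be feasible with $\langle x_{\rm init},w\rangle\ge0$, and write $w=(w_1,w_2,w_\perp)$. Then $\lambda:=w_1+tw_2\ge0$, and
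$$Aw=\lambda z+w_2\xi+A_\perp w_\perp\in K-z\subseteq N^\circ .$$
Adding $-\lambda z\in N^\circ$ gives $w_2\xi+A_\perp w_\perp\in N^\circ$. Thus $A_\perp w_\perp\in D^\circ$, so $w_\perp=0$. Since $\pm\xi\notin N^\circ$, we get $w_2=0$. Finally, $\lambda z\in N\cap N^\circ$ forces $\lambda=0$. Hence $w=0$. ∎

*Proof of Theorem III.1.* The function $f$ is continuous and nonincreasing. It is positive because $N(z_i)$ contains the ray through $z_i$. Now $F_z(c)$ is a sum of $m$ i.i.d. terms with mean $f(c)$. The law of large numbers and monotonicity give $F_z/m\to f$ uniformly on $[0,t]$, in probability. Therefore $\kappa_z/m\to1/\delta_{\rm rec}(\theta)$. The hypotheses of Lemma IV.5 hold w.h.p. for every small fixed $\varepsilon$, and the theorem follows. ∎

### D. The Equivalent Linear Program

**Lemma IV.6.** *For an alignable action, $N(b)=C$ whenever $b$ is in the relative interior of $C$. The orbit of almost every vector contains such a $b$.*

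*Proof.* Condition (A2) gives $C\subseteq N(b)$. Conversely, let $y\in N(b)$, and let $y'\in C$ lie in its orbit. Both $y$ and $y'$ maximize $\langle\cdot,b\rangle$ over this orbit. By (A2), the linear function $\langle y'-y,\cdot\rangle$ is nonnegative on $C$. It vanishes at the relative interior point $b$, so it vanishes on $\Sigma$. Thus $\Pi_\Sigma y=y'$, and $\|y\|=\|y'\|$ gives $y=y'$.

Next, let $E$ be a proper face of $C$, and consider the smooth map $(U,b)\mapsto Ub$ on $\mathcal G\times\operatorname{span}E$. By (A2), the tangent space of the orbit at any $b\in E$ is orthogonal to $\Sigma$. The range of the derivative at $(U,b)$ is therefore orthogonal to $U(\Sigma\cap E^\perp)\ne\{0\}$. By Sard's theorem, $\mathcal GE$ has measure zero. ∎

*Proof of Theorem III.2(a).* Almost surely, $N(z_i)=U_i^{-1}C$ for all $i$. The condition of Lemma IV.1 becomes $x_{\rm init}\in\sum_i\tilde A_i^TC$. This is also the optimality condition for (3), since Lemma IV.6 applies to $\mathcal W$ acting on $\Sigma$.

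We also get $1/\delta_{\rm rec}(0)=f(0)=\operatorname{sdim}C$. The conic intrinsic volumes $v_l$ of a reflection chamber satisfy
$$\sum_lv_lx^l=\prod_{j=1}^q\frac{x+d_j-1}{d_j},$$
by [16]; see also [17]. Since $\operatorname{sdim}C=\sum_llv_l$ [10], differentiating at $x=1$ gives $\sum_j1/d_j$.

It remains to check that every $d_j\ge2$. A degree equal to $1$ would give a vector $y\ne0$ with $\pm y\in C$. Then (A2) would give $\langle y,Uy\rangle\ge\|y\|^2$ for all $U$, so $\mathcal G$ would fix $y$. ∎

*Proof of Remark 3.* For singular values, $C$ is generated by the diagonal matrices $y_1,\dots,y_r$, where $y_j$ has $j$ leading ones followed by zeros. If $D\ne\{0\}$, then $\langle U_i\gamma_i,y_j\rangle\ge t\langle b_i,y_j\rangle$ for some $i$ and $j$. Given $z$, the left side is $\mathcal N(0,j)$. Also, $\langle b_i,y_j\rangle$ is the sum of the $j$ largest singular values of $z_i$, so it is at least $\sqrt{j/r}\,\|z_i\|$. Each of these $mr$ events thus has probability at most $\mathbb Ee^{-t^2\|z_i\|^2/(2r)}=(1+t^2/r)^{-pr/2}$. ∎

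### E. Weak Anchors

*Proof of Theorem III.3.* In this proof, $z$ is a single Gaussian vector in $V$. The largest ball about $0$ contained in $K(z)$ has radius
$$R(z)=\min_{\|y\|=1}\max_{U\in\mathcal G}\langle y,Uz\rangle .$$

We first estimate its distribution. A nonzero linear functional $\ell$ on the span of $\mathcal G$ has Haar mean zero and does not vanish identically on $\mathcal G$. Hence $\max_U\ell(U)>0$, and compactness gives $\max_U\ell(U)\asymp\|\ell\|$. Write $y=(Y_j)$ and $z=(Z_j)$. The functional $\ell(U)=\langle y,Uz\rangle$ has norm comparable to $(\sum_j\|Z_jY_j^*\|^2)^{1/2}$. It follows that
$$R(z)\asymp\min_j\ \min_{\|u\|=1}\|Z_ju\| .$$
The inner minimum is zero if $r_j>p_j$. Otherwise, the singular values of $Z_j$ have joint density proportional to
$$\prod_l\sigma_l^{\beta_j(p_j-r_j+1)-1}e^{-\sigma_l^2/2}\prod_{l<l'}|\sigma_l^2-\sigma_{l'}^2|^{\beta_j}$$
[18, Chapter 3]. Integrating near $\sigma_{\min}=0$ gives, in all cases,
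$$\mathbb P(R(z)\le\varepsilon)\asymp\min(1,\varepsilon)^\nu\qquad(\varepsilon>0).\tag{6}$$

We now compare $f$ with this distribution. Let $c>0$. Every unit $y\in N(z)$ has $\langle y,z\rangle\ge R(z)\ge0$. Therefore
$$\|\Pi_{N(z)}(g-cz)\|\le\|g\|\,\mathbf 1\{R(z)\le\|g\|/c\}.$$
Conversely, a minimizer in the definition of $R(z)$ can be moved into $N(z)$ by an element of $\mathcal G$. This gives a unit $y\in N(z)$, not depending on $g$, with $\langle y,z\rangle=R(z)$. Testing against this $y$ yields
$$f(c)\ge\mathbb E(g_1-1)_+^2\cdot\mathbb P(R(z)\le1/c).$$
Together with (6), these bounds show that $f(c)\asymp(1+c)^{-\nu}$ for $c\ge0$. Finally, (2) gives
$$\frac3{4f(t/2)}\le\delta_{\rm rec}(\theta)\le\frac1{f(t)},$$
and $1+t\asymp1/\cos\theta$. ∎

### F. Gram Matrices

Let $Z\in\mathbb R^{p\times r}$ have full column rank. The maximum of $\langle Y,UZ\rangle$ over $O(p)$ is the nuclear norm of $YZ^T$. It equals $\langle Y,Z\rangle=\operatorname{tr}(YZ^T)$ exactly when $YZ^T$ is symmetric and positive semidefinite. Symmetry forces the range of $Y$ into that of $Z$, so
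$$N(Z)=\{Z\Lambda:\Lambda\succeq0\}.\tag{7}$$

*Proof of Theorem III.2(b).* The span of $N(Z)$ has dimension $q$. Let $N^*$ be the dual cone of $N(Z)$ within this span, and put $W=Z^TZ$. Then $N^*$ consists of the matrices $Z\Lambda$ with $\Lambda$ symmetric and $W\Lambda+\Lambda W\succeq0$. Testing this inequality on the eigenvectors of $\Lambda$ gives $\Lambda\succeq0$. Thus $N^*\subseteq N(Z)$. The two statistical dimensions sum to $q$, so $\operatorname{sdim}N(Z)\ge q/2$.

For $r=1$ the two cones coincide. For $r\ge2$ there is almost surely a vector $u\neq0$ that is not an eigenvector of $W$, and then $Zuu^T\in N(Z)\setminus N^*$. A strict inclusion of closed convex cones gives a strict inequality of statistical dimensions. ∎

For Theorem III.4, let $Z,\Gamma$ be independent standard Gaussian $p\times r$ matrices, and put
$$H_c=\tfrac12(Z^T\Gamma+\Gamma^TZ)-cZ^TZ,\qquad c=\tan\varphi\ge0.$$
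Then $\langle\Gamma-cZ,Z\Lambda\rangle=\langle H_c,\Lambda\rangle$ for symmetric $\Lambda$. The quadratic form $xy-cx^2$ has eigenvalues $(\pm1-\sin\varphi)/(2\cos\varphi)$. Apply the rotation that diagonalizes it to each pair $(Z_{jl},\Gamma_{jl})$. This produces independent standard Gaussian matrices $P,Q$ with
$$2\cos\varphi\,H_c=(1-\sin\varphi)Q^TQ-(1+\sin\varphi)P^TP.\tag{8}$$

*Proof of Theorem III.4(b).* Each measurement gives a copy of $H_t$, formed from $(z_i,\gamma_i)$. If all $m$ copies are negative definite, then $D=\{0\}$ by (7), and (1) fails by Lemma IV.1.

Put $\alpha=\sqrt{1+\sin\theta}$ and $\beta=\sqrt{1-\sin\theta}$. By (8), $H_t\prec0$ exactly when
$$X:=\min_{\|u\|=1}\big(\alpha\|Pu\|-\beta\|Qu\|\big)=\min_{u,y'}\max_y\big(\alpha y^TPu+\beta y'^TQu\big)$$
is positive, where $u,y,y'$ are unit vectors. We compare this process with
$$\alpha(g^Ty+h^Tu)+\beta(g'^Ty'+h'^Tu),$$
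where $g,g',h,h'$ are independent standard Gaussian vectors. For unit vectors,
$$\|yu^T-\bar y\bar u^T\|^2\le\|y-\bar y\|^2+\|u-\bar u\|^2,$$
with equality when $u=\bar u$. So Lemma IV.3 applies with $i=(u,y')$ and $j=y$. Using $\alpha^2+\beta^2=2$ and $(\alpha-\beta)^2=2(1-\rho)$, we obtain
$$\mathbb EX\ge(\alpha-\beta)\mathbb E\|g\|-\sqrt2\,\mathbb E\|h\|\ge\sqrt2\Big(\sqrt{(1-\rho)(p-1)}-\sqrt r\Big).$$
The variable $X$ is $\sqrt2$-Lipschitz in $(P,Q)$. Gaussian concentration gives $\mathbb P(X\le0)\le e^{-(\mathbb EX)_+^2/4}$, and a union bound over the $m$ copies completes the proof. ∎

*Proof of Theorem III.4(a).* All implied constants depend only on $a$. Let $\theta_a=\arccos(1-a)$ and $t_a=\tan\theta_a$. Then $s_a=\sin\theta_a$ and $t<t_a$. By (7),
$$\frac{\|(H_c)_+\|}{\sigma_{\max}(Z)}\le\|\Pi_{N(Z)}(\Gamma-cZ)\|\le\frac{\|(H_c)_+\|}{\sigma_{\min}(Z)}.$$
The right side of (8) equals $B^{1/2}(J-\sin\varphi\,I)B^{1/2}$, where
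$$B=P^TP+Q^TQ,\qquad J=B^{-1/2}(Q^TQ-P^TP)B^{-1/2}.$$
Since $a<1$, all eigenvalues of $Z^TZ$ and of $B$ are $\asymp r$ w.h.p. By Ostrowski's theorem, congruence by $B^{1/2}$ multiplies each ordered eigenvalue by a factor in $[\lambda_{\min}(B),\lambda_{\max}(B)]$. The spectrum of $J$ lies in $[-1,1]$ and obeys Lemma IV.4. Hence, for each fixed $c\in[0,t]$, w.h.p.
$$\|\Pi_{N(Z)}(\Gamma-cZ)\|^2\asymp r^2\int(x-\sin\varphi)_+^2\,\mu_a(dx)\asymp r^2(t_a-c)^{7/2}.$$
The last step uses the square-root decay of the density of $\mu_a$ at $s_a$.

Summing over the $m$ measurements and using (4), we get $F_z(c)\asymp mr^2(t_a-c)^{7/2}$ w.h.p. By monotonicity and a sufficiently fine finite grid, this holds simultaneously for all $c\in[0,t]$. Therefore
$$\kappa_z\asymp mr^2\inf_{0\le s<1}\frac{(t_a-st)^{7/2}}{1-s^2}.$$
Put $\Delta=t_a-t$. Since $t_a-st\ge\max\{\Delta,(1-s)t_a\}$, the infimum is at least $t_a\Delta^{5/2}/2$. The choice $1-s=\Delta/t_a$ shows that it is at most $2^{7/2}t_a\Delta^{5/2}$. Also, $\Delta\asymp\theta_a-\theta\asymp\rho-1+a$. Thus w.h.p.
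$$\kappa_z\asymp(\rho-1+a)^{5/2}mr^2 .$$
Since $M=mpr\asymp mr^2$, Lemma IV.5 applies with a small $\varepsilon$ depending on $a$ and $\rho$. ∎

*Proof of Corollary III.1.* Constants again depend only on $a$, and we take $\eta\le1$. Split the $r$ columns of the measurement into two halves. This gives independent Gaussian maps $A'$ and $A''$, and both of their Gram matrices are observed. Let $Z=A'x_0$, and let $T$ be the traceless part of $Z^TZ$. Define a symmetric $n\times n$ matrix $S$ by
$$x^TSx=\langle A'x,(A'x)T\rangle,$$
and take its top eigenvector as the anchor.

W.h.p., $\|Z\|_{\rm op}^2$ and $\|T\|_{\rm op}$ are $O(r)$, and the Marchenko–Pastur law gives $\|T\|^2\asymp r^3$. Condition on such a $Z$. The three blocks of $S$ behave as follows.

- The corner entry is $S_{11}=\|T\|^2\asymp r^3$.
- The other entries of the first column are independent centered Gaussians of variance $\|ZT\|^2=O(r^4)$. Together they have norm $O(\sqrt\eta\,r^3)$ w.h.p.
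- For a unit $x\perp e_1$, the value $x^TSx$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to zero, have Euclidean norm $\sqrt p\,\|T\|=O(r^2)$, and are each $O(r)$. Bernstein's inequality on a $\frac14$-net of size at most $9^n$ bounds the operator norm of this block by $O(\sqrt\eta\,r^3)$ w.h.p.

By the Davis–Kahan theorem, the anchor is w.h.p. within angle $O(\sqrt\eta)$ of $x_0$ or $-x_0$. These two signals give the same data, so assume it is $x_0$. For small $\eta$, the angle is at most $\theta_0=\arccos(1-a/4)$.

Condition on $A'$. The anchor is a nonnegative combination of two unit vectors at angle exactly $\theta_0$ from $x_0$. The map $A''$ has limiting aspect ratio $a/2$, and $\cos\theta_0>1-a/2$. For small $\eta$, Theorem III.4(a) shows that (1) with the map $A''$ succeeds w.h.p. for both of these vectors. It then succeeds for every nonzero nonnegative combination of them. ∎

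## V. Acknowledgment

The question was prompted by the alignment step and the first remark of [6]. Locating a transition through a statistical dimension is the method of [10], and the link between Weyl chambers and Wendel-type thresholds is developed in [17]. The anchor in Corollary III.1 adapts the spectral initialization of [19].
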